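# Lissajous formations for surveillance of a volume, and a quadratic limit on agent size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borkar, Hangal, Arya, Sinha and Vachhani survey a rectangle with $N=a+b$ agents on one Lissajous curve. Their admissible agent radius is of order $r_s^2$, where $r_s$ is the sensing radius. This paper shows that this order cannot be improved at a common parametric speed, and that the restriction to the plane can be removed. Fix an obstacle-free box of dimension $d\ge2$ and let $r_s\to0$. If agents on one inscribed Lissajous curve share a parametric speed and detect every rogue element, however fast, then their radius is $O(r_s^2)$. This holds for all frequencies, phases, spacings and team sizes. For every $d\ge3$ we construct formations that attain this order with a team size that is optimal up to a constant. In three dimensions they have $p_1p_2+p_2p_3+p_3p_1$ equally spaced agents, for pairwise coprime $p_i$ of comparable size, on a closed surface that sweeps the box. If vacant positions are allowed, every team size $N\ge3$ is possible in three dimensions, and agents can be added, removed or replaced at the cost of constant factors in the radii.

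## 1. Introduction

A surveillance team has to view a region repeatedly and find targets that try to avoid it, while keeping its own members apart. Borkar et al. [1, 2] meet these requirements in a $2A\times2B$ rectangle with a single curve. They space $N=a+b$ agents equally in the parameter of $(A\cos as,\ B\sin bs)$. The agents then lie on a moving ellipse, and their sensors form a closed ring. The required sensing radius and the admissible agent radius are, respectively,

$$
\sin\frac{\pi}{N}\sqrt{A^2+B^2}
\qquad\text{and}\qquad
\sin\frac{\pi}{N}\,\frac{AB}{\sqrt{A^2a^2+B^2b^2}} . \tag{1}
$$

The second quantity is only a sufficient bound, and it is as small as the square of the first. One may hope that another curve or placement admits agents of a larger order. Also, a ring cannot confine a target that flies. We settle both matters for the following objectives.

- **O1.** *Periodic coverage of a box by the team, and over a longer period by each agent alone.*
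- **O2.** *Collision-free motion of agents of positive radius, at speed at most $V_{max}$.*
- **O3.** *Detection in bounded time of every rogue element that stays in the box, whatever its starting point and speed.*

The main results, with orders stated for a fixed box, are:

1. An explicit Lissajous formation that meets O1–O3 in every dimension $d\ge3$ (Theorem 1). In three dimensions it can be chosen with sensing radius $O(N^{-1/2})$ and agent radius $\Omega(1/N)$.
2. Matching limits (Theorem 2). Every Lissajous formation with a common parametric speed that meets O2 and O3 has agent radius $O(r_s^2)$. Thus (1) and the new formations have the best possible order in this class.
3. In three dimensions, formations for every $N\ge3$, not necessarily equally spaced, with collision-free addition, removal and replacement (Theorem 3).

Section 2 reviews related work and Section 3 gives preliminaries. Section 4 constructs the formation and Section 5 proves the limits. Section 6 treats reconfiguration, Section 7 gives examples, and Section 8 concludes.

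## 2. Literature survey

The planar formation and the bounds (1) come from [1]. They are developed further in [3], and reconfiguration along the ellipse is the subject of [2]. Boldrer et al. [4] stabilise the same formation by Kuramoto-type feedback and use it to detect moving targets in a rectangle.

The closest work in three dimensions is that of Boldrer, Krátký and Saska [5]. They note that (1) is restrictive and add a vertical oscillation, tuned empirically or numerically, to separate the agents. Their detection guarantee still concerns the rectangle. Nath and Ghose [6] use Lissajous curves to cover structures and surfaces enclosing them. We know of no earlier Lissajous formation with guaranteed detection in a volume.

Several of our tools have antecedents. The frequencies in Section 4 are those used by Dencker and Erb [7] for polynomial interpolation. Our phases are different, and the team size and separation estimate are new here. Cosine images of affine subspaces, such as our formation locus, are studied as Lissajous varieties [8]. Volume arguments for evading searchers appear in [9, 10], and Lemma 2 is an elementary statement of that kind. The transition in Lemma 3 uses the squared-distance assignment of Turpin, Michael and Kumar [11], with rounding and tiling in the spirit of Demaine et al. [12].

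## 3. Preliminaries

Let $Q=\prod_{i=1}^d[-A_i,A_i]$ with $d\ge2$, and put

$$X(u)=(A_1\cos u_1,\dots,A_d\cos u_d).$$

In a *Lissajous formation*, agent $k\in\{0,\dots,N-1\}$ is at $X(u^k)$, where its *phase vector* is

$$
u^k=a\,(s+s_k)+\varphi,\qquad s=\dot s\,t,\quad t\ge0. \tag{2}
$$

Here $a,\varphi\in\mathbb R^d$, the offsets $s_k\in\mathbb R$ and the speed $\dot s>0$ are arbitrary constants.

The *separation* $\Delta$ is the infimum of the distance between two agents over all pairs and times. Spherical agents of radius $r$ are collision-free if $2r<\Delta$, and only if $2r\le\Delta$. A *rogue* is any continuous path in $Q$. It is detected when its distance from an agent is at most $r_s$.

**Notation.** Let $A_-=\min A_i$, $A_+=\max A_i$ and $\|z\|_A^2=\sum A_i^2z_i^2$. We write $\langle x\rangle$ for the representative of $x$ modulo 1 in $[-\frac12,\frac12)$.

We use two elementary facts:

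$$
\|X(u)-X(u')\|\le\|u-u'\|_A, \tag{3}
$$

$$
\|X(m+\delta)-X(m-\delta)\|^2=4\sum_iA_i^2\sin^2m_i\,\sin^2\delta_i. \tag{4}
$$

For $\theta\in\mathbb R$, define

$$
\Pi_\theta=\Big\{u\in(\mathbb R/2\pi\mathbb Z)^d:\ \sum_iu_i\equiv\theta\Big\},\qquad S_\theta=X(\Pi_\theta).
$$

For $d=2$, the sets $S_\theta$ are the ellipses of [1, 2].

**Lemma 1.** *Let $\theta(t)$ be continuous. In any time interval over which $\theta$ increases by $(d+2)\pi$, every rogue lies on $S_{\theta(t)}$ at some time $t$.*

**Lemma 2.** *Let $K\subseteq Q$ be an axis-parallel cube of side $L$. Suppose finitely many agents move continuously, and at each time at most $n$ of them are within $2r_s$ of $K$. If $2dn(4r_s/L)^{d-1}<1$, then some rogue in $K$ is never detected.*

Both lemmas are proved in the appendix.

## 4. Proposed surveillance strategy

We assume that:

1. The agents are identical, can hover, and follow their trajectories exactly with a common clock.
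2. Sensing and communication are ideal within balls of radii $r_s$ and $r_{com}$.
3. There are no obstacles in or around $Q$.

Throughout this section, $d\ge3$.

### 4.1 Multi-agent formation

Choose pairwise coprime positive integers $p_1,\dots,p_d$ with $p_+=\max p_i\ge2$. In (2), take

$$
P=\prod_ip_i,\qquad a_i=\frac P{p_i},\qquad N=\sum_ia_i,\qquad \varphi_i=\frac{i\pi}{d\,p_i},\qquad s_k=\frac{2\pi k}{N}. \tag{5}
$$

Put $w=a/N$, so that $\sum w_i=1$. We have $N\equiv a_j\pmod{p_j}$, and $a_j$ is coprime to $p_j$. Hence $\gcd(N,P)=1$.

### 4.2 Formation locus and speed

Summing the coordinates of (2) shows that all phase vectors lie on $\Pi_\theta$, where

$$
\theta=Ns+\sum_i\varphi_i. \tag{6}
$$

The agents therefore lie on $S_\theta$. For $d=3$, in coordinates scaled to $[-1,1]^3$, the surface $S_0$ is the part of Cayley's cubic

$$
x^2+y^2+z^2-2xyz=1 \tag{7}
$$

in the cube. It encloses the centre and a fraction $\pi^2/16$ of the volume.

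We take $\dot s=V_{max}/\|a\|_A$, which keeps all speeds at most $V_{max}$ by (3). Then $\theta$ advances by $2\pi$ in time

$$
T_{cov}=\frac{2\pi\|w\|_A}{V_{max}}\le\frac{2\pi A_+}{V_{max}}.
$$

### 4.3 Sensing and communication range

Define

$$
r_{sm}=\pi\sqrt{\frac{N}{3P}\,\max_i\frac{A_i^2}{p_i}}
\ \le\ \pi\sqrt{\frac d3}\,\frac{A_+}{\min_ip_i}. \tag{8}
$$

**Proposition 1.** *Every point of $\Pi_\theta$ is within $r_{sm}$ of an agent's phase vector, in the distance induced by $\|\cdot\|_A$. There is also a fixed cyclic order of the agents in which consecutive phase vectors are within $\sqrt3\,r_{sm}$. By (3), the same bounds hold for Euclidean distances on $S_\theta$.*

**Proof.** Let $v_j=(e_j-w)/p_j$, where $e_j$ is a coordinate vector. Choose an integer $n$ with $nN\equiv1\pmod{p_j}$, and put $k_j=(nN-1)/p_j$. Since $p_j\mid a_i$ for $i\ne j$, and $na_j\equiv1\pmod{p_j}$,

$$
k_jw=\frac{na}{p_j}-\frac w{p_j}\equiv v_j\pmod{\mathbb Z^d}.
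$$

Thus adding $2\pi v_j$ to the phase vector of agent $k$ gives that of agent $k+k_j \bmod N$. Moreover, $k_j$ is coprime to $N$, because $p_jk_j\equiv-1\pmod N$.

For $f\in\mathbb R^d$, put $\bar f=\sum w_jf_j$. As $w_i/p_j=w_j/p_i$, the $i$th coordinate of $\sum f_jv_j$ is $(f_i-\bar f)/p_i$. In particular, $\sum v_j=0$. By (8), $A_i^2/p_i^2\le3w_ir_{sm}^2/\pi^2$, so

$$
\Big\|2\pi\sum_jf_jv_j\Big\|_A^2\le12\,r_{sm}^2\sum_iw_i(f_i-\bar f)^2. \tag{9}
$$

For $f=e_1$, the last sum is $w_1(1-w_1)\le\frac14$. Hence $0,k_1,2k_1,\dots$ is the required cyclic order.

Now write a point of $\Pi_\theta$ as $u^0+2\pi z$ with $\sum z_i=0$. For every real $\tau$,

$$z=\sum_j(p_jz_j+\tau)v_j.$$

Rounding the coefficients to integers gives an agent's phase vector. The error is $2\pi\sum f_jv_j$, where $f_j=\langle p_jz_j+\tau\rangle$. The mean of $\sum w_jf_j^2$ over $\tau\in[0,1]$ is $\frac1{12}$. For some $\tau$, therefore,

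$$\sum_j w_j(f_j-\bar f)^2\le\sum_j w_jf_j^2\le\tfrac1{12},$$

and (9) completes the proof. ∎

### 4.4 Agents of non-zero size

By (4), two agents can be close only if, in every coordinate, one of $\sin m_i$ and $\sin\delta_i$ is small. The phases in (5) allow at most one $\sin m_i$ to be very small. The choice of $N$ keeps at least two of the $\sin\delta_i$ away from zero. The next proof makes this quantitative.

**Proposition 2.** *The separation of the formation is at least $2r_u$, where*

$$
r_u=\frac{\sqrt2}{d}\,A_-\,\omega\,\sin^2\frac{\pi}{p_+},\qquad \omega=\min_iw_i. \tag{10}
$$

**Proof.** For distinct agents $k,l$, equation (4) applies with

$$
\delta=\pi(k-l)w,\qquad m=a\bar s+\varphi,\qquad \bar s=s+\frac{\pi(k+l)}N.
$$

Put $\mu_i=p_i\langle m_i/\pi\rangle$ and $\nu_i=p_i\langle\delta_i/\pi\rangle$, and write $\hat x=\min(|x|,1)$. Monotonicity and concavity of the sine on $[0,\pi/2]$ give

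$$|\sin(\pi x/p_i)|\ge\hat x\,\sin(\pi/p_+)\qquad\text{for }|x|\le p_i/2.$$

The distance $D_{kl}$ between the agents therefore satisfies

$$
D_{kl}^2\ge4A_-^2\sin^4\frac\pi{p_+}\ \sum_i\hat\mu_i^2\hat\nu_i^2. \tag{11}
$$

First consider the $\mu_i$. Since $\mu_i\equiv P\bar s/\pi+i/d\pmod1$, any two of them differ by at least $1/d$. As $d\ge3$, the largest and smallest differ by at least $2/d$. Hence

$$
\hat\mu_i^2+\hat\mu_j^2\ge\frac1{2d^2}\quad(i\ne j),\qquad \sum_i\hat\mu_i^2\ge\frac2{d^2}. \tag{12}
$$

Truncation does not affect these bounds, because a truncated term equals 1.

Next consider the $\nu_i$. They are all congruent modulo 1 to $\tau=\langle(k-l)P/N\rangle$, which is non-zero because $\gcd(N,P)=1$. Also, $\sum\nu_i/p_i$ is an integer because $\sum w_i=1$.

*Case 1: $|\tau|\ge\omega$.* Then every $\hat\nu_i\ge\omega$. By the second bound in (12), the sum in (11) is at least $2\omega^2/d^2$.

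*Case 2: $|\tau|<\omega$.* At least two of the $\nu_i$ differ from $\tau$. Otherwise there are an index $j$ and an integer $n$ with $\nu_j=\tau+n$ and $\nu_i=\tau$ for all $i\neq j$. Then

$$
\sum_i\frac{\nu_i}{p_i}=\frac{\tau N}{P}+\frac n{p_j}\in\mathbb Z.
$$

So $\tau N/P$ is a non-zero multiple of $1/p_j$, which gives $|\tau|\ge w_j\ge\omega$, a contradiction.

At two indices where $\nu_i\ne\tau$, we have $\hat\nu_i\ge1-\omega\ge2\omega$, since $\omega\le\frac13$. By the first bound in (12), the sum in (11) is again at least $2\omega^2/d^2$.

In both cases, $D_{kl}\ge2r_u$. ∎

### 4.5 Coverage, detection and trapping

We now collect the guarantees.

**Theorem 1.** *Let $d\ge3$, and let $p_1,\dots,p_d$ be pairwise coprime positive integers, not all 1. Give the agents of (5) a radius $r<r_u$ and ranges $r_s\ge r_{sm}$, $r_{com}\ge\sqrt3\,r_{sm}$. Then:*

1. *The motion is collision-free, speeds are at most $V_{max}$, and a fixed communication ring joins all agents.*
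2. *Every point of $Q$ is sensed in each interval of length $T_{cov}$, and by each individual agent in each interval of length $NT_{cov}$.*
3. *Every rogue is detected within time $(1+d/2)T_{cov}$.*
4. *If $d=3$, a rogue inside the surface (7) when $\theta\equiv0$ is detected within $T_{cov}/4$. It cannot reach the boundary of $Q$ undetected.*

**Proof.** Part 1 follows from Section 4.2 and Propositions 1 and 2.

By Proposition 1, all of $S_\theta$ is sensed at every instant. Every point of $Q$ lies on some $S_\theta$, and every agent traverses the same curve in time $NT_{cov}$. This proves part 2, and Lemma 1 gives part 3.

For part 4, measure $\theta$ from 0 and write the rogue's position as $X(u)$ with $u\in[0,\pi]^3$. Put

$$
\ell_0=2\pi-u_1-u_2-u_3,\qquad \ell_j=u_1+u_2+u_3-2u_j\quad(j=1,2,3).
$$

Being inside (7) means $\cos(u_1+u_2)<\cos u_3<\cos(u_1-u_2)$, which is equivalent to all four $\ell_j$ being positive. If some $\ell_j=\theta$, changing signs in $u$ shows that $X(u)\in S_\theta$. So, until detection, all four satisfy $\ell_j>\theta\ge0$.

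Their sum is $2\pi$, which forces $\theta<\pi/2$. Moreover, $\ell_2+\ell_3=2u_1$ and $\ell_0+\ell_1=2\pi-2u_1$, so $0<u_1<\pi$. The same holds for $u_2$ and $u_3$. ∎

## 5. Bounds on team size, time and agent size

The first two bounds below apply to arbitrary trajectories. The third is specific to Lissajous formations. Detection forces two agents to have nearly equal phase vectors, and coverage forces that pair to pass near a corner. Each fact contributes a factor $r_s$ in (4).

**Theorem 2.** *Let $d\ge2$. Suppose $N$ agents of speed at most $V_{max}$ eventually detect every rogue in $Q$. Then:*

1. *$N\ge\frac1{2d}\big(\frac{A_-}{2r_s}\big)^{d-1}$.*
2. *If every point of $Q$ is sensed within time $T$, then $N\big(1+\frac{V_{max}T}{r_s}\big)\ge\big(\frac{A_-}{2r_s}\big)^d$.*
3. *If the agents form a Lissajous formation (2) and $r_s\le A_-/36$, then*
$$
\Delta\le432\sqrt d\;4^d\,\frac{r_s^2}{A_-}.
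$$

**Proof.** Part 1 is Lemma 2 with $L=2A_-$ and $n=N$.

For part 2, sample each trajectory at time steps $r_s/V_{max}$. The cubes of side $4r_s$ centred at the samples cover $Q$. Comparing volumes gives the bound.

Part 3 takes three steps.

*Step 1: two agents have nearly equal phases.* Let $K=[-34r_s,34r_s]^d$. Since $2d\,2^d<17^{d-1}$, Lemma 2 shows that at some time more than $2^d$ agents are within $2r_s$ of $K$. Each of them has $|\cos u_i|\le36r_s/A_i$ for all $i$. Thus each $u_i$ is within $\arcsin(36r_s/A_i)$ of $\pi/2$ or $-\pi/2$, modulo $2\pi$.

Two of these agents, say $k$ and $l$, have the same pattern of signs. Their half-difference $\delta=a(s_k-s_l)/2$ satisfies

$$
A_i|\sin\delta_i|\le36r_s\qquad(1\le i\le d). \tag{13}
$$

The vector $\delta$ does not depend on time.

*Step 2: the curve passes near a corner.* Work in $G=(\mathbb R/\pi\mathbb Z)^d$ with the maximum metric and the uniform probability measure. Let $H$ be the closure of the subgroup $\{as:s\in\mathbb R\}$, and let $\Gamma=\varphi+H$. All phase vectors lie in $\Gamma$. Put $\varepsilon=2r_s/A_-$.

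For $u\in[\pi/4,3\pi/4]^d$, the stationary rogue at $X(u)$ is detected. So some phase vector $u'$ satisfies $|\cos u_i-\cos u_i'|\le r_s/A_-$ for all $i$. These cosines lie in $[-\sqrt3/2,\sqrt3/2]$, where $\arccos$ is 2-Lipschitz. After changing the signs of some coordinates, $u$ is therefore within $\varepsilon$ of $\Gamma$.

The cube of such $u$ has measure $2^{-d}$, and there are $2^d$ sign patterns. Hence the closed $\varepsilon$-neighbourhood of $\Gamma$ has measure at least $4^{-d}$. By translation, so does that of every coset of $H$.

Let $D=\operatorname{dist}(0,\Gamma)$. By continuity, there are points $g_j\in G$ at distance $3\varepsilon j$ from $\Gamma$ for $0\le j\le\lfloor D/(3\varepsilon)\rfloor$. Distance from $\Gamma$ is 1-Lipschitz and constant on cosets of $H$. So the $\varepsilon$-neighbourhoods of the cosets $g_j+H$ are disjoint, and there are at most $4^d$ of them. It follows that

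$$
D<3\varepsilon\,4^d=6\cdot4^d\,r_s/A_-. \tag{14}
$$

*Step 3: the pair visits the corner.* The midpoint $m=a(s+\frac{s_k+s_l}2)+\varphi$ runs through a dense subset of $\Gamma$. This holds for $s\ge0$ alone, because a linear flow on a torus is recurrent. By (14), at some time $|\sin m_i|\le6\cdot4^dr_s/A_-$ for all $i$. Substituting this and (13) into (4) proves part 3. ∎

**Corollary 1.** *Fix $d\ge2$, $Q$ and $V_{max}$, and let $r_s\to0$. Among Lissajous formations that detect every rogue, the supremum of the admissible agent radius is $\Theta(r_s^2)$. This order is attained by $\Theta(r_s^{1-d})$ equally spaced agents with detection time $O(1)$. No strategy detects every rogue with $o(r_s^{1-d})$ agents, or in time $o(1)$ with $O(r_s^{1-d})$ agents.*

**Proof.** The limits are those of Theorem 2.

For $d\ge3$, take $p_i=1+(n+i)\,d!$. A prime dividing two of these numbers divides $(i-j)\,d!$ and hence $d!$, which is impossible. So they are pairwise coprime. Here $r_{sm}=\Theta(1/n)$, $r_u=\Theta(1/n^2)$ and $N=\Theta(n^{d-1})$. Apply Theorem 1 with the least $n$ for which $r_{sm}\le r_s$.

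For $d=2$, use the formation of [1, 2], with $a,b$ coprime, $a$ odd and $N=a+b$. It is collision-free for agent radii below the second quantity in (1), which is $\Theta(N^{-2})$. Its phase vectors are equally spaced on $\Pi_\theta$. By (3) and Lemma 1, it detects every rogue in time $O(1)$ once $r_s\ge\frac\pi N\sqrt{A_1^2+A_2^2}$. ∎

## 6. Formation reconfiguration strategy

From now on, $d=3$. The team sizes in (5) are then odd, so single additions and removals require vacant positions.

### 6.1 Selection of the curve for any number of agents

Given $N\ge3$, let $n\ge1$ be the least integer with $M=12n^2-1\ge N$. Then $M<4N$. Use (5) with

$$(p_1,p_2,p_3)=(2n-1,\ 2n,\ 2n+1),$$

and call its $M$ moving positions *slots*. Number them $0,\dots,M-1$ in the cyclic order of Proposition 1. The formation $F_N$ occupies the slots $\lfloor jM/N\rfloor$ for $0\le j<N$. Put $R_N=88A_+/\sqrt N$.

**Claim 1.** *The separation of $F_N$ is at least $A_-/(3N)$, and consecutive agents are within $R_N$. At every instant, $\Pi_\theta$ can be partitioned into $N$ territories of equal area, each within $R_N$ of its agent's phase vector.*

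**Proof.** Concavity gives $\sin\frac\pi{2n+1}\ge\frac{3\sqrt3}{2(2n+1)}$, and so $2n(2n-1)\sin^2\frac\pi{2n+1}\ge\frac32$. With $\omega=2n(2n-1)/M$, equation (10) yields $2r_u\ge\sqrt2A_-/M\ge A_-/(3N)$.

By (8), $r_{sm}\le\pi A_+/n<11A_+/\sqrt N$. Consecutive agents are at most four slots apart, so their distance is at most $4\sqrt3\,r_{sm}<R_N$.

The slots' phase vectors form a coset of a subgroup of order $M$ in $\Pi_0$. By Proposition 1, this subgroup has a measurable fundamental domain within $r_{sm}$ of zero. Its translates partition $\Pi_\theta$ into $M$ cells of equal area, one for each slot.

Identify the area of cell $l$ with the interval $[l,l+1)$. Give agent $j$ the portions corresponding to $[jM/N,(j+1)M/N)$. These come from cells at most four slots beyond its own. So its territory is within $(1+4\sqrt3)r_{sm}<R_N$. ∎

### 6.2 Parameter transformation and transition assignment

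The surface $S_\theta$ does not depend on the frequencies. As with the ellipses in [2], we can therefore choose the parameter of a destination curve so that its value of $\theta$ equals the current one. In (6), $N$ is now replaced by the number of slots.

**Claim 2.** *Place $F_N$ and $F_{N+1}$ on the same $S_\theta$, and delete any one position of $F_{N+1}$. The remaining positions can be matched bijectively to those of $F_N$, with all matched distances at most $2R_N$.*

**Proof.** Normalise the area of $\Pi_\theta$ to 1. Any $j\le N$ territories of $F_{N+1}$ have total area $j/(N+1)>(j-1)/N$. They therefore meet at least $j$ territories of $F_N$. Hall's marriage theorem gives a bijection under which matched territories intersect. Claim 1 and (3) give the distance bound. ∎

### 6.3 Collision-free transition

In a *straight move*, all agents travel along line segments with one common progress function. We use the rest-to-rest profile $g(\tau)=10\tau^3-15\tau^4+6\tau^5$ from [2], whose largest slope is $15/8$. A move with segments of length at most $L$ can thus be completed in time $15L/(8V_{max})$.

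**Lemma 3.** *Let $Y,Z\subset\mathbb R^3$ be finite sets, each with separation at least $\Delta>0$. Suppose a bijection between them moves no point more than $h\ge\Delta$. Then agents at $Y$ can be brought onto the set $Z$ in six straight moves, with separation at least $\Delta/5$ throughout. Each agent travels at most $57h$.*

The proof is in the appendix.

### 6.4 Agent removal, addition and replacement

Each operation begins by slowing the common parameter smoothly to rest, at any value of $\theta$. It ends by restarting the formation.

- **Removal.** The chosen agent flies to a base outside $Q$. The others then move to $F_N$ by Claim 2 and Lemma 3.
- **Addition.** One position of $F_{N+1}$ is reserved. The agents of $F_N$ move to the other positions in the same way, and the new agent then flies in.
- **Replacement.** The chosen agent leaves, and the new agent takes its position.

We assume that the base is at least $A_-$ away from $Q$, and that arriving and departing agents use it one at a time.

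**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $d=3$, $N\ge3$, $r<A_-/(40N)$ and $r_s,r_{com}\ge CA_+/\sqrt N$. Then:*

1. *$F_N$ has all four guarantees of Theorem 1, with individual coverage period $MT_{cov}<4NT_{cov}$.*
2. *Addition to $F_N$, removal of any agent from $F_{N+1}$, and replacement in $F_N$ are collision-free.*
3. *Between halt and restart, each continuing agent travels at most $CA_+/\sqrt N$. These moves take total time at most $CA_+/(V_{max}\sqrt N)$, excluding flights to and from the base.*
4. *The whole surface $S_\theta$ remains sensed during each operation.*

**Proof.** Part 1 follows from Claim 1 and the proof of Theorem 1.

Both $F_N$ and $F_{N+1}$ have separation at least $\Delta=A_-/(4N)$ at every parameter value. Braking and restarting are therefore safe. Apply Lemma 3 with $h=2R_N$. The transition has separation at least $A_-/(20N)>2r$, and its paths have length at most $114R_N$. This also gives part 3.

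While one agent enters or leaves, the others hover. The balls of radius $\Delta/3$ around them are disjoint and contain neither endpoint of its journey. It can follow the straight segment and detour along the boundary of each ball that the segment enters. This completes part 2.

During an addition or removal, every position of $F_N$ has a continuing agent within $114R_N$. During a replacement, the vacated position has a neighbour within $R_N$. By Claim 1, every point of $S_\theta$ is always within $115R_N$ of an agent, which gives part 4. ∎

**Remark 1.** By part 4 and Lemma 1, reconfiguration pauses the search without losing its progress. The assignment uses knowledge of the whole formation, unlike the local cooperation scheme of [2].

## 7. Examples

The table evaluates (8) and (10) for the cube $[-A,A]^3$. Sensing radii are rounded up and agent radii down. The entries come from the formulas, not from simulations.

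| $(p_1,p_2,p_3)$ | frequencies | $N$ | $r_{sm}/A$ | $r_u/A$ |
|---|---|---|---|---|
| (3, 4, 5) | (20, 15, 12) | 47 | 0.927 | 0.0415 |
| (9, 10, 11) | (110, 99, 90) | 299 | 0.333 | 0.0112 |
| (19, 20, 21) | (420, 399, 380) | 1199 | 0.162 | 0.0033 |

Along the family $(2n-1,2n,2n+1)$,

$$
r_{sm}\sim\frac{\sqrt3\,\pi A}{\sqrt N},\qquad
r_u\sim\frac{\sqrt2\,\pi^2A}{3N}\sim\frac{\sqrt2}{9}\,\frac{r_{sm}^2}{A}.
$$

The last coefficient is about $0.157$. For a square with $a\sim b$, the planar bounds (1) give $1/(\sqrt2\pi)\approx0.225$.

**Remark 2.** For this family, (10) is asymptotically exact. In (4), take $\delta=\pi v_2$ and $P\bar s=-2\pi/3$, so that $m_i=\pi(i-2)/(3p_i)$. The resulting distance is $(2+o(1))r_u$.

## 8. Conclusion

The quadratic relation between agent radius and sensing radius in [1, 2] cannot be improved in order by any Lissajous formation with a common parametric speed that detects every rogue. The same order is attainable in every dimension, with a team size and detection time of optimal order. In three dimensions, the formations can also be reconfigured one agent at a time.

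The constants in Theorems 2 and 3 are large and have not been optimised. We have not determined whether, in three dimensions, exactly equal spacing can attain these orders for every large $N$.

## Appendix

**Proof of Lemma 1.** For a rogue $y(t)$, put $u_i(t)=\arccos(y_i(t)/A_i)$. These functions are continuous, and their sum lies in $[0,d\pi]$. Over the given interval, $\theta-\sum u_i$ therefore increases by at least $2\pi$. So it takes a value in $2\pi\mathbb Z$, and at that time $y=X(u)\in S_\theta$. ∎

**Proof of Lemma 2.** Choose times $0=t_0<t_1<\cdots\to\infty$ such that, during $[t_j,t_{j+1}]$, every agent stays within $r_s$ of its position at $t_j$. Remove from $K$ the closed balls of radius $2r_s$ around these positions, and call the remainder $U_j$. No point of $U_j$ is sensed during that interval.

Choose two independent uniform points of $K$, and join them by changing one coordinate at a time. On each of the $d$ legs, the $d-1$ fixed coordinates are independent and uniform. So a leg meets a given ball with probability at most $(4r_s/L)^{d-1}$. At most $n$ balls meet $K$, and hence the path lies in $U_j$ with probability greater than $\frac12$.

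The squares of the volume fractions of the components of $U_j$ thus sum to more than $\frac12$. Some component $C_j$ must then occupy more than half of $K$. It is relatively open and path-connected, and $C_j\cap C_{j+1}\neq\emptyset$. The rogue starts in $C_0$. During $[t_j,t_{j+1}]$, it moves within $C_j$ to a point of $C_j\cap C_{j+1}$. ∎

**Proof of Lemma 3.** Put $\eta=\Delta/3$. Every point is within $\eta$ of a point $\eta z$, where $z\in\mathbb Z^3$ has a coordinate sum of prescribed parity. To see this, round all three coordinates. If the parity is wrong, round the coordinate with the largest error $e\eta$ the other way. Since $e\le\frac12$, the squared error is at most $((1-e)^2+2e^2)\eta^2\le\eta^2$.

Round $Y$ to even grid points and $Z$ to odd grid points. The first move performs the rounding of $Y$, and the last undoes that of $Z$. Both keep separation at least $\Delta-2\eta=\eta$. All rounded points are distinct, and matched rounded points are less than $2h$ apart.

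Take four tilings by half-open cubes of side $8h$, shifted by $2hj(1,1,1)$ for $j=0,1,2,3$. In each coordinate, their walls together are spaced $2h$ apart. So each coordinate separates a matched pair in at most one tiling. Assign each pair to a tiling in which it lies in a single cube.

In intermediate move $j$, the occupied set changes as follows: the starts of the pairs assigned to tiling $j$ are replaced by their targets. Each cube of that tiling has the same number of occupied points before and after. Within each cube, move the agents by a bijection that minimises the sum of squared distances, as in [11].

Consider two agents with difference vectors $\xi$ before the move and $\zeta$ after it. If they are in the same cube, then $\xi\cdot\zeta\ge0$, since otherwise exchanging their targets would lower the sum. Hence

$$
\|(1-g)\xi+g\zeta\|^2\ge\big((1-g)^2+g^2\big)\eta^2\ge\eta^2/2\qquad(0\le g\le1).
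$$

If they are in different cubes, then in some coordinate $\xi$ and $\zeta$ have the same sign and magnitude at least $\eta$. In either case their distance stays at least $\eta/\sqrt2>\Delta/5$.

Each agent travels at most $2\eta+4\cdot8\sqrt3\,h<57h$ in total. ∎
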